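# THE PRICE OF SOLVENCY IN MEAN-VARIANCE HEDGING UNDER CONVEX TRADING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a ban on negative wealth can add to the mean-variance hedging error of a nonnegative claim. We assume that prices are continuous, initial capital is positive, strategies take values in predictable closed convex sets containing 0, and some equivalent local martingale measure satisfies the reverse Hölder inequality $R_2(\mathrm P)$ with constant $c$. Put $\rho=\sqrt{1-1/c}$. A bounded claim with $L^2$ hedging error $\varepsilon$ can then be hedged without bankruptcy with error $O(\varepsilon^{2/(3+\rho)})$. For $c>1$, Lagrange multipliers of $L^2$-norm at most $R$ leave a duality gap $O(R^{-2/\rho})$. For each $c$ and each constant constraint set other than $\{0\}$ and $\mathbb R^d$, we construct a market where the worst case over uniformly bounded claims has exactly these orders. We also find the sharp exponents for claims bounded in $L^r$. For Brownian motion with any bounded drift and any such constraint set, the worst-case error exponent for bounded claims is $2/3$.

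*Keywords:* Mean-variance hedging; constraints; bankruptcy; reverse Hölder inequality; duality gap

2020 Mathematics Subject Classification: Primary 91G10; 60G44; 49N15; 93E20

## 1. Introduction

A hedger may face restrictions both on positions and on wealth. Czichowsky and Schweizer [5] treat these separately. For convex restrictions on positions, they prove existence of a mean-variance optimal hedge and describe it by a dual problem in $L^2$. For restrictions on wealth, they prove existence under a reverse Hölder inequality. We ask how far their theory carries over when both are imposed, with wealth required to stay nonnegative.

To be specific, let $H\ge0$ be a claim. Write $\mathrm{err}(H)$ for its $L^2$-distance from the final wealths of constrained strategies with initial capital $x>0$, and $\mathrm{err}_+(H)$ for the same distance when bankruptcy is forbidden. Under the assumptions of [5], existence extends at once, because one only intersects two closed convex sets. Two quantitative questions remain. If $\mathrm{err}(H)\le\varepsilon$, how large can $\mathrm{err}_+(H)$ be? And if one returns to the problem of [5] by charging for bankruptcy with a multiplier of $L^2$-norm at most $R$, how large a duality gap is left?

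We answer both questions for continuous prices and constraint sets containing 0. Let $c$ be the reverse Hölder constant, let $H$ range over a bounded set in $L^r$ with $2<r\le\infty$, and set

$$\rho=\sqrt{1-\frac1c},\qquad \alpha=\frac{2(r-2)}{(3+\rho)r-4},\qquad \kappa=\frac{2(r-2)}{1+\rho(r-1)}.\tag{1.1}$$

For $r=\infty$, all expressions in $r$ are read as limits, so that $\alpha=2/(3+\rho)$ and $\kappa=2/\rho$. Theorem 3.1 shows that $\mathrm{err}_+(H)=O(\varepsilon^\alpha)$ and that the gap is $O(R^{-\kappa})$. Theorem 4.1 shows that neither order can be improved, for any $c$, any $r$ and any constant constraint set other than $\{0\}$ and $\mathbb R^d$. The lower bounds concern the worst case over claims in one fixed market. The claims are path dependent and vary with $\varepsilon$ or $R$.

Thus the value of $c$, which plays no role for existence, determines both rates. For bounded claims, the error exponent decreases from $2/3$ to $1/2$ as $c$ goes from 1 to $\infty$. In a complete unconstrained market it equals 1. The loss also occurs in standard models. In the Black–Scholes model with market price of risk $\lambda>0$ and no short sales, the worst-case error for bounded claims has the exact order

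$$\varepsilon^{2/3}\exp\Big(\frac{2\lambda}{3\sqrt3}\sqrt{T\log(1/\varepsilon)}\Big).$$

The closest earlier work is by Heunis [10], who combines the two kinds of constraints using multipliers in $(L^\infty)^*$, and by Li and Xu [13], who solve the Markowitz problem for cones and deterministic coefficients. We know of no earlier rates for either question.

Section 2 defines the two quantities we study. Section 3 bounds them by estimating the chance that wealth recovers from a deficit. Section 4 constructs the extremal markets. Section 5 treats Itô process models and ends with a discussion of the literature.

## 2. Formulation of the problem

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathrm P)$ with the usual conditions and $\mathcal F=\mathcal F_T$. The norm of $L^2(\mathrm P)$ is $\|\cdot\|$. Discounted prices form a *continuous* $\mathbb R^d$-valued semimartingale $S$. As in [5], $\Theta_S$ consists of the integrands $\vartheta$ for which $G(\vartheta)=\int\vartheta\,\mathrm dS$ lies in the space $\mathcal H^2(\mathrm P)$ of square-integrable semimartingales.

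Constraints are given by a predictable correspondence $C$ whose values are closed convex subsets of $\mathbb R^d$ *containing 0*. We write $\Theta_S(C)$ for the $C$-valued elements of $\Theta_S$, fix $x>0$, and put

$$\mathcal C(x)=x+G_T(\Theta_S(C)).$$

Our standing assumption is that of Proposition 4.2 of [5]: there is $\mathrm Q\sim\mathrm P$ under which $S$ is a local martingale and whose density process $D$ satisfies

$$\mathrm E[D_T^2\mid\mathcal F_t]\le cD_t^2,\qquad 0\le t\le T.\tag{2.1}$$

This is $R_2(\mathrm P)$ with constant $c\ge1$. By right continuity it extends to stopping times. After dividing by $D_0$, we may assume that $D_0=1$.

**Proposition 2.1.** *For $\vartheta\in\Theta_S$, the process $G(\vartheta)$ is a $\mathrm Q$-martingale with $\sup_t|G_t(\vartheta)|\in L^2(\mathrm P)$. Moreover, $\|G(\vartheta)\|_{\mathcal H^2(\mathrm P)}\le K\|G_T(\vartheta)\|$ with $K$ independent of $\vartheta$.*

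*Proof.* See Propositions 2.1, 3.4 and 3.5 of [5]. □

By localisation and monotone convergence, every integrand with bounded gains process therefore belongs to $\Theta_S$. If $X=y+G(\vartheta)$ with $y\in\mathbb R$ and $\vartheta\in\Theta_S$, then Bayes' rule and the Cauchy–Schwarz inequality give, for stopping times $\sigma\le T$,

$$X_\sigma^2\le c\,\mathrm E[X_T^2\mid\mathcal F_\sigma],\qquad (X_\sigma^-)^2\le c\,\mathrm E[(X_T^-)^2\mid\mathcal F_\sigma].\tag{2.2}$$

In particular, $X\ge0$ if and only if $X_T\ge0$. The two hedging errors are thus

$$\mathrm{err}(H)=\inf_{f\in\mathcal C(x)}\|f-H\|,\qquad \mathrm{err}_+(H)=\inf_{f\in\mathcal C(x),\,f\ge0}\|f-H\|.$$

Both infima are attained if the projection of $C$ on the predictable range of $S$ is closed, by Theorem 3.1 of [5]. Our estimates do not need this.

For a multiplier $\mu\in L^2_+(\mathrm P)$, define

$$\Phi(\mu)=\inf_{f\in\mathcal C(x)}\Big\{\tfrac12\|f-H\|^2-\mathrm E[\mu f]\Big\}=\tfrac12\mathrm{err}(H+\mu)^2-\mathrm E[\mu H]-\tfrac12\|\mu\|^2.$$

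Computing $\Phi(\mu)$ is the problem solved by duality in Section 5 of [5], for the modified claim $H+\mu$. The *duality gap at level $R$* is

$$\mathrm{gap}(R;H)=\tfrac12\mathrm{err}_+(H)^2-\sup\{\Phi(\mu)\mid \mu\ge0,\ \|\mu\|\le R\}\ge0.$$

**Lemma 2.1.** *For $H\in L^2(\mathrm P)$ and $R>0$,*

$$\mathrm{gap}(R;H)=\sup_{f\in\mathcal C(x)}\Big\{\tfrac12\mathrm{err}_+(H)^2-\tfrac12\|f-H\|^2-R\|f^-\|\Big\}.$$

*Proof.* The multipliers form a weakly compact convex set. The Lagrangian is affine and weakly continuous in $\mu$, and convex and continuous in $f$. So the minimax theorem [15] lets us interchange supremum and infimum. The supremum of $-\mathrm E[\mu f]$ is $R\|f^-\|$. □

Fix $m\ge4x+2$ and let $\mathcal B_r=\{H\ge0\mid\|H\|_{L^r(\mathrm P)}\le m\}$. The lower restriction on $m$ is only used to accommodate our examples. We study

$$w_r(\varepsilon)=\sup\{\mathrm{err}_+(H)\mid H\in\mathcal B_r,\ \mathrm{err}(H)\le\varepsilon\},\qquad g_r(R)=\sup_{H\in\mathcal B_r}\mathrm{gap}(R;H).$$

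Below, $K$ is a positive constant which may change from line to line. We write $\asymp$ if two quantities have a ratio bounded away from 0 and $\infty$.

## 3. The upper bounds

We make a strategy solvent by stopping it at a small deficit and then scaling it down. Stopping is costly only if the original wealth would have recovered. So we begin with a gambler's ruin estimate. Its exponent is known from the theory of weights; see Section 5.3.

**Lemma 3.1.** *Let $c>1$ and $X=y+G(\vartheta)$ with $\vartheta\in\Theta_S$. Let $\sigma$ be a stopping time with values in $[0,T]\cup\{\infty\}$. Suppose that on $\{\sigma\le T\}$ we have $X_\sigma=1$ and $X\ge0$ on $[\sigma,T]$. Then*

$$\mathrm P\Big[\sigma\le T,\ \sup_{\sigma\le t\le T}X_t\ge a\Big]\le8a^{\rho-1}\,\mathrm P[\sigma\le T],\qquad a>0.$$

*Proof.* Denote the left-hand side by $\pi(a)$, and let $\bar X$ be the running maximum of $X$ from time $\sigma$ on. Consider the Azéma–Yor process [1]

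$$Y=1-\rho\int \mathbb I_{\{t>\sigma\}}\bar X_t^{-1-\rho}\,\mathrm dX_t.$$

Its integrand with respect to $S$ is in $\Theta_S$ because $\bar X\ge1$. Since $X$ is continuous, $\bar X$ increases only when $X=\bar X$. The product rule then gives, after $\sigma$,

$$Y=(1+\rho)\bar X^{-\rho}-\rho\bar X^{-1-\rho}X.$$

Hence $0\le Y\le(1+\rho)\bar X^{-\rho}$ there, and $Y=a^{-\rho}$ when $\bar X$ first reaches $a\ge1$. Apply (2.2) to $Y$ at that time and use $c=1/(1-\rho^2)$. With $I(a)=\int_a^\infty z^{-1-2\rho}\pi(z)\,\mathrm dz$, we obtain

$$a^{-2\rho}\pi(a)\le\frac{1+\rho}{1-\rho}\,\mathrm E\big[\bar X_T^{-2\rho};\,\sigma\le T,\ \bar X_T\ge a\big]=\frac{1+\rho}{1-\rho}\big(a^{-2\rho}\pi(a)-2\rho I(a)\big).$$

This rearranges to

$$(1+\rho)I(a)\le a^{-2\rho}\pi(a),\qquad a\ge1.$$

The right-hand side equals $-aI'(a)$ almost everywhere, so $a^{1+\rho}I(a)$ is nonincreasing. Also $I(1)\le\pi(1)=\mathrm P[\sigma\le T]$. As $\pi$ is nonincreasing, we get for $a\ge2$

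$$\tfrac12a^{-2\rho}\pi(a)\le I(a/2)\le4a^{-1-\rho}\,\mathrm P[\sigma\le T].$$

For $a<2$, the assertion is trivial. □

For $f\in\mathcal C(x)$ with wealth process $X$, put

$$\eta=\|f^-\|,\qquad \tau_s=\inf\{t\mid X_t=-s\}\quad(s>0),$$

where $\inf\varnothing=\infty$. We also write $\ell(s)=\sqrt{2\log(1/s)}$ for $0<s<1$.

**Lemma 3.2.** (a) *There is $K$, depending only on $c$, such that for all $s,M>0$,*

$$\mathrm E[f^+\wedge M;\,\tau_s\le T]\le K\eta^2s^{-1-\rho}M^\rho.$$

(b) *Suppose that $\mathcal E(N)X$ is a supermartingale, where $N$ is a continuous local martingale null at 0 with $\langle N\rangle_T\le k^2$ and $k>0$. Then there is $K$, depending only on $k$ and $m$, such that for $0<s<1$,*

$$\mathrm E[f^+\wedge m;\,\tau_s\le T]\le K\eta^2s^{-1}e^{k\ell(s)}.$$

*Proof.* (a) By (2.2), $\mathrm P[\tau_s\le T]\le c\eta^2/s^2$. If $c=1$, then $\mathrm Q=\mathrm P$, and optional stopping gives

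$$\mathrm E[f^+;\,\tau_s\le T]\le\mathrm E[f^-;\,\tau_s\le T]\le\eta^2/s.$$

Now let $c>1$ and $s_j=2^js$. On $\{\tau_s\le T\}$, there is $j\ge0$ with $\tau_{s_j}\le T<\tau_{s_{j+1}}$. Apply Lemma 3.1 with $\sigma=\tau_{s_j}$ to the process $2+X/s_j$ stopped at $\tau_{s_{j+1}}$. For $a>0$, this yields

$$\mathrm P[\tau_s\le T,\ f\ge a]\le\sum_{j\ge0}8\Big(\frac a{s_j}\Big)^{\rho-1}\frac{c\eta^2}{s_j^2}\le16c\,\eta^2s^{-1-\rho}a^{\rho-1}.$$

Integrating over $a\in(0,M)$ proves (a).

(b) We work on $\{\tau_s\le T\}$ and write $\mathrm E_\tau$ and $\mathrm P_\tau$ for conditioning on $\mathcal F_{\tau_s}$. The ratio $\Delta=\mathcal E(N)_T/\mathcal E(N)_{\tau_s}$ satisfies $\mathrm E_\tau[\Delta^2]\le e^{k^2}$ and $\mathrm E_\tau[\Delta f]\le-s$. In particular $\mathrm E_\tau[\Delta f^-]\ge s$, and so

$$s+\mathrm E_\tau[\Delta f^+]\le\mathrm E_\tau[\Delta f^-]\le s^{-1}(\mathrm E_\tau[\Delta f^-])^2\le s^{-1}e^{k^2}\mathrm E_\tau[(f^-)^2].$$

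Let $z=e^{k\ell(s)+k^2/2}$. The exponential martingale inequality gives $\mathrm P_\tau[z\Delta<1]\le e^{-\ell(s)^2/2}=s$. Therefore

$$\mathrm E_\tau[f^+\wedge m]\le z\,\mathrm E_\tau[\Delta f^+]+ms\le(z+m)s^{-1}e^{k^2}\mathrm E_\tau[(f^-)^2],$$

and it remains to take expectations. □

**Proposition 3.1.** *For $H\in\mathcal B_2$, $f\in\mathcal C(x)$ and $s,M>0$,*

$$\mathrm{err}_+(H)^2\le\|f-H\|^2+2\Big(1+\frac mx\Big)s\,\mathrm{err}_+(H)+\mathrm E[H^2;\,H>M]+2M\,\mathrm E[f^+\wedge M;\,\tau_s\le T].$$

*Proof.* Let $\vartheta$ generate $f$. The strategy $\frac{x}{x+s}\vartheta\,\mathbb I_{\{t\le\tau_s\}}$ is in $\Theta_S(C)$, since the values of $C$ are convex and contain 0. Its final wealth is $\frac x{x+s}(f+s)\mathbb I_{\{\tau_s>T\}}\ge0$. The triangle inequality gives

$$\mathrm{err}_+(H)\le\|f\mathbb I_{\{\tau_s>T\}}-H\|+(1+m/x)s.$$

Moreover,

$$\|f\mathbb I_{\{\tau_s>T\}}-H\|^2-\|f-H\|^2=\mathrm E[H^2-(H-f)^2;\,\tau_s\le T],$$

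and

$$H^2-(H-f)^2\le H^2\wedge(2Hf^+)\le H^2\mathbb I_{\{H>M\}}+2M(f^+\wedge M).$$

Combine these with $((a-b)^+)^2\ge a^2-2ab$ for $a,b\ge0$. □

**Theorem 3.1.** *Under the assumptions of Section 2, let $2<r\le\infty$ and define $\alpha,\kappa$ by (1.1). There is $K$, depending only on $c,r,x,m$, such that the following statements hold.*

(a) *$w_r(\varepsilon)\le K\varepsilon^\alpha$ for $0<\varepsilon\le1$.*

(b) *If $(c,r)\ne(1,\infty)$, then $g_r(R)\le KR^{-\kappa}$ for $R>0$. If $(c,r)=(1,\infty)$, then $g_r(R)=0$ for $R\ge K$.*

*Proof.* Proposition 3.1 and Lemma 3.2(a) give

$$\mathrm{err}_+(H)^2\le\|f-H\|^2+Ks\,\mathrm{err}_+(H)+\mathrm E[H^2;\,H>M]+K\eta^2(M/s)^{1+\rho}.\tag{3.1}$$

The expectation is at most $m^rM^{2-r}$ if $r<\infty$. It vanishes if $r=\infty$ and $M=m$. From (1.1),

$$\frac2\alpha=2+\frac{(1+\rho)r}{r-2},\qquad 2+\frac2\kappa=1+\frac{(1+\rho)(r-1)}{r-2}.\tag{3.2}$$

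(a) Choose $f$ with $\|f-H\|\le2\varepsilon$. Then $\eta\le2\varepsilon$ because $H\ge0$. Take $s=\varepsilon^\alpha\ge\varepsilon$ and $M=ms^{-2/(r-2)}$. By (3.1) and (3.2),

$$\mathrm{err}_+(H)^2\le Ks\,\mathrm{err}_+(H)+Ks^2,$$

which implies $\mathrm{err}_+(H)\le Ks$.

(b) Put $\gamma=\kappa/(1+\kappa)$, with $\gamma=1$ if $\kappa=\infty$. For $\eta>0$, take $s=\eta^\gamma$ and $M=ms^{-1/(r-2)}$. Since $\mathrm{err}_+(H)\le x+m$, (3.1) and (3.2) give

$$\mathrm{err}_+(H)^2-\|f-H\|^2\le K\eta^\gamma.$$

This also holds for $\eta=0$. By Lemma 2.1, $g_r(R)\le\sup_{\eta\ge0}(K\eta^\gamma-R\eta)$, and both assertions follow. □

**Remark 3.1.** In a complete unconstrained market, the bound in (a) improves to a linear one. Indeed, suppose that $C=\mathbb R^d$ and $\mathbb R+G_T(\Theta_S)=L^2(\mathrm P)$. Then $|\mathrm E_{\mathrm Q}[H]-x|\le\sqrt c\,\mathrm{err}(H)$, and the solvent hedge $xH/\mathrm E_{\mathrm Q}[H]$ shows that $w_2(\varepsilon)=O(\varepsilon)$.

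**Example 3.1.** Continuity of $S$ cannot be dropped. Let $S$ have a single jump $\Delta S$ with values $1,-1,-2$ and probabilities $(1+\beta)/2$, $(1-3\beta)/2$, $\beta$, where $0<\beta<1/3$. Then $S$ is a martingale, so $c=1$. For $C=\mathbb R$, $x=1$ and $H=(1+\Delta S)^+$, holding one share gives $\mathrm{err}(H)^2\le\beta$. A solvent investor holds at most half a share, so $\mathrm{err}_+(H)^2\ge1/8$ for every $\beta$.

## 4. Optimality of the exponents

From now on, $C$ is a constant closed convex set with $0\in C$ and $\{0\}\ne C\ne\mathbb R^d$. Its support function is $\delta(u|C)=\sup_{y\in C}u^\top y$. Fix $v\in C\setminus\{0\}$ and, by separation, a unit vector $u$ with $0\le\delta(u|C)<\infty$.

All our claims have three stages. First, the natural hedge loses its capital on an event $A$. Next, a rare event $F\subseteq A$ occurs, on which the constraints prevent any useful bet. Finally, on $F$, the claim becomes a lottery ticket with a small price $s$. An investor who may borrow buys the ticket once $F$ has occurred. A solvent investor must either keep a reserve on all of $A$ or forgo the ticket.

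To make this precise, suppose that $\tilde{\mathrm Q}\sim\mathrm P$ has density $\tilde D\in L^2(\mathrm P)$ and the following properties:

- $G(\vartheta)$ is a $\tilde{\mathrm Q}$-supermartingale for every $\vartheta\in\Theta_S(C)$;
- $S_t=B_t+bt$ on $[0,2T/3]$, where $B$ is a $\tilde{\mathrm Q}$-Brownian motion and $\delta(b|C)=0$.

Except in Section 5.2, we take $\tilde{\mathrm Q}=\mathrm Q$ and $b=0$. Given $t_1,h\in(0,T/3]$, $A\in\mathcal F_{t_1}$ and $q\in(0,1)$, let

$$F=A\cap\{u^\top(B_{t_1+h}-B_{t_1})>a_q\sqrt h\},\tag{4.1}$$

where $a_q$ is chosen to give the second event $\tilde{\mathrm Q}$-probability $q$.

**Lemma 4.1.** *Every $f\in\mathcal C(x)$ satisfies $\mathrm E_{\tilde{\mathrm Q}}[(q\mathbb I_{A^c}+\mathbb I_F)f]\le qx+\delta(u|C)\sqrt h$.*

*Proof.* By Itô's formula, the indicator of the second event in (4.1) equals $q+\int_{t_1}^{t_1+h}\varphi_tu^\top\mathrm dB_t$, with $\varphi\ge0$ and $\mathrm E_{\tilde{\mathrm Q}}[\int\varphi_t^2\,\mathrm dt]\le1$. Let $X=x+G(\vartheta)$ be the wealth process of $f$. If $\int_{t_1}^{t_1+h}|\vartheta_t|^2\,\mathrm dt$ is bounded, then $b^\top\vartheta\le0$ and the Itô isometry give

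$$\mathrm E_{\tilde{\mathrm Q}}[X_{t_1+h}-X_{t_1};\,F]\le\mathrm E_{\tilde{\mathrm Q}}\Big[\mathbb I_A\int_{t_1}^{t_1+h}\varphi_tu^\top\vartheta_t\,\mathrm dt\Big]\le\delta(u|C)\sqrt h.$$

The outer inequality extends to all $\vartheta\in\Theta_S(C)$ by stopping, because $0\in C$ and $\sup_t|X_t|\in L^1(\tilde{\mathrm Q})$. By the supermartingale property, the expectation in the lemma is at most

$$q\,\mathrm E_{\tilde{\mathrm Q}}[X_{t_1};A^c]+\mathrm E_{\tilde{\mathrm Q}}[X_{t_1+h};F]\le q\,\mathrm E_{\tilde{\mathrm Q}}[X_{t_1}]+\delta(u|C)\sqrt h\le qx+\delta(u|C)\sqrt h.\qquad\square$$

**Proposition 4.1.** *Let $s,z>0$, and let $f_0,Y$ be bounded nonnegative random variables. Suppose that $f_0=0$ on $A$, that $\mathrm E_{\tilde{\mathrm Q}}[f_0]=x$, and that $f_0+(Y-s)\mathbb I_F\in\mathcal C(x)$. Define*

$$H_0=f_0+Y\mathbb I_F,\qquad H_1=H_0+zq\tilde D\,\mathbb I_{\{f_0>0\}},$$

$$\Sigma=\mathrm E\big[Y\min(Y,z\tilde D);\,F\big]-2z\,\delta(u|C)\sqrt h.$$

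*Then*

$$\mathrm{err}(H_0)^2\le s^2\mathrm P[F],\qquad\mathrm{err}_+(H_0)^2\ge\Sigma-(zq)^2\|\tilde D\|^2,\tag{4.2}$$

$$\mathrm{gap}(R;H_1)\ge\tfrac12(\Sigma-s^2)-Rs\sqrt{\mathrm P[F]}.\tag{4.3}$$

*Proof.* Put $Z=z\tilde D(q\mathbb I_{A^c}+\mathbb I_F)$ and $V=\mathrm E[Z^2;\,f_0>0]\le(zq)^2\|\tilde D\|^2$. For $i\in\{0,1\}$ and nonnegative $f\in\mathcal C(x)$, we have pointwise

$$(H_i-f)^2+2Zf\ge H_i^2-((H_i-Z)^+)^2.$$

On $\{f_0>0\}$, the right-hand side is at least $2H_iZ-Z^2=2f_0Z+(2i-1)Z^2$. On $F$, it is at least $Y\min(Y,Z)$. Elsewhere it vanishes. Now $\mathrm E[f_0Z]=zqx$, while Lemma 4.1 gives $\mathrm E[Zf]\le zqx+z\,\delta(u|C)\sqrt h$. Taking expectations yields

$$\mathrm{err}_+(H_i)^2\ge\Sigma+(2i-1)V.$$

On the other hand, $f_1=f_0+(Y-s)\mathbb I_F$ satisfies

$$\|f_1-H_i\|^2=s^2\mathrm P[F]+iV,\qquad f_1^-\le s\mathbb I_F.$$

The case $i=0$ gives (4.2). The case $i=1$ and Lemma 2.1 give (4.3). □

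It remains to find a market whose lottery tickets are as cheap as Lemma 3.1 allows.

**Example 4.1.** Fix $c\ge1$, $t_1=T/3$ and $t_2=2T/3$. Under $\mathrm Q$, let $B$ be a $d$-dimensional Brownian motion on $[0,\infty)$ with augmented filtration $(\mathcal F^B_t)$. The time

$$\sigma=\inf\{t\ge t_2\mid 1+v^\top(B_t-B_{t_2})=0\}$$

is finite. Choose an increasing homeomorphism $\psi\colon[0,T]\to[0,\infty]$ with $\psi(t)=t$ for $t\le t_2$, and set

$$S_t=B_{\psi(t)\wedge\sigma},\qquad\mathcal F_t=\mathcal F^B_{\psi(t)\wedge\sigma}.$$

Then $S$ is a continuous local $\mathrm Q$-martingale on $[0,T]$. The projection on its predictable range is the identity until it stops and zero afterwards, so the closedness condition of [5] holds.

For $t\ge t_2$, let $U_t=1+v^\top(S_t-S_{t_2})$, with running maximum $\bar U_t$. Optional stopping gives $\mathrm Q[\bar U_T\ge a]=1/a$ for $a\ge1$. We can therefore define a probability measure by

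$$\frac{\mathrm{dP}}{\mathrm{dQ}}=(1-\rho)\bar U_T^{\,\rho}.$$

It agrees with $\mathrm Q$ on $\mathcal F_{t_2}$.

We check (2.1). Let $y=U_t/\bar U_t\in[0,1]$ for $t\ge t_2$. Under $\mathrm Q$ and given $\mathcal F_t$, the ratio $\bar U_T/\bar U_t$ has an atom of size $1-y$ at 1 and density $ya^{-2}$ on $(1,\infty)$. By Bayes' rule,

$$\frac{\mathrm E[D_T^2\mid\mathcal F_t]}{D_t^2}=\mathrm E_{\mathrm Q}[\bar U_T^{\,\rho}\mid\mathcal F_t]\,\mathrm E_{\mathrm Q}[\bar U_T^{-\rho}\mid\mathcal F_t]=\Big(1+\frac{\rho y}{1-\rho}\Big)\Big(1-\frac{\rho y}{1+\rho}\Big).$$

This equals $1+(c-1)y(2-y)\le c$. For $t<t_2$, the same formula holds with $y=1$. In particular, $\|D_T\|^2=c$.

**Theorem 4.1.** *Let $c\ge1$, and let $C$ be closed and convex with $0\in C$ and $\{0\}\ne C\ne\mathbb R^d$. In the market of Example 4.1, the following statements hold.*

(a) *For $2<r\le\infty$, we have $w_r(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$.*

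(b) *For $2<r\le\infty$ and $(c,r)\ne(1,\infty)$, we have $g_r(R)\asymp R^{-\kappa}$ as $R\to\infty$.*

(c) *The functions $w_2$ and $g_2$ are bounded away from 0 on $(0,\infty)$.*

*Proof.* The upper bounds are Theorem 3.1. For the lower bounds, let $f_0$ be the final value of $x+v^\top S$ stopped at $t_1$ or on reaching $\{0,2x\}$, whichever comes first. Put $A=\{f_0=0\}$ and $p=\mathrm Q[A]>0$, and define $F$ by (4.1). Then $\mathrm P[F]=pq$.

For $0<s<1\le M$, set

$$L=M/s,\qquad Y=M\mathbb I_{\{\bar U_T\ge L\}},\qquad z=(1-\rho)ML^\rho.$$

Holding $sv\in C$ on $F$ from $t_2$ until $U$ reaches $\{0,L\}$ produces the gain $(Y-s)\mathbb I_F$. All these gains processes are bounded, so Proposition 4.1 applies.

On $\{Y>0\}$, we have $zD_T=M(L/\bar U_T)^\rho\le Y$. Since $\bar U_T$ is independent of $F$ under $\mathrm Q$,

$$\Sigma=pzqs-2z\,\delta(u|C)\sqrt h,\qquad \mathrm P[F,\ Y>0]=pqL^{\rho-1}.$$

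The other bounds below do not depend on $h$. As $w_r$ and $g_r$ are suprema over claims, we may let $h\to0$ and use $pzqs$ in place of $\Sigma$.

(a) Choose $q=\frac12p(1+\rho)L^{-1-\rho}$, so that $zq=ps/(2c)$. In the limit $h\to0$, (4.2) gives

$$\mathrm{err}(H_0)^2\le s^2L^{-1-\rho},\qquad\mathrm{err}_+(H_0)^2\ge\frac{p^2s^2}{4c}.\tag{4.4}$$

For $r<\infty$, we have $\mathrm E[Y^r;F]\le M^rL^{-2}=s^2M^{r-2}$. Take $M=s^{-2/(r-2)}$. Then $\|Y\mathbb I_F\|_{L^r}\le1$, also for $r=\infty$, and so $H_0\in\mathcal B_r$. By (3.2), $s^2L^{-1-\rho}=s^{2/\alpha}$. The choice $s=\varepsilon^\alpha$ now yields

$$w_r(\varepsilon)\ge\frac{p}{2\sqrt c}\,\varepsilon^\alpha,\qquad 0<\varepsilon<1.$$

(b) Choose $q=1/(ML^\rho)$, so that $zq=1-\rho$ and $zqD_T\le1$. For $r<\infty$, we now have $\mathrm E[Y^r;F]\le sM^{r-2}$. Take $M=s^{-1/(r-2)}$. Then $\|H_1\|_{L^r}\le2x+2$ and $q=s^{2/\kappa}<1$. By (4.3),

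$$g_r(R)\ge\tfrac12\big(p(1-\rho)s-s^2\big)-Rs\sqrt q.\tag{4.5}$$

For $s=(p(1-\rho)/(4R))^\kappa$ and large $R$, this is at least $p(1-\rho)s/8$.

(c) For $r=2$, both moment bounds above hold for every $M$. Fix $s=p(1-\rho)/2$ and let $M\to\infty$ in (4.4) and (4.5). □

**Remark 4.1.** Taking $C=\mathbb R\times\{0\}$ gives one freely traded asset in an incomplete market. The exponents are therefore already optimal in the setting of Proposition 4.2 of [5], where only wealth is constrained.

## 5. Itô process models

The market in Example 4.1 is built to be extremal. We now show that a fractional exponent also appears when

$$S_t=W_t+\int_0^t\lambda_y\,\mathrm dy,\tag{5.1}$$

where $W$ is a $d$-dimensional Brownian motion and $\lambda$ is bounded and predictable. This covers stocks with a constant invertible volatility matrix, a bounded market price of risk, and constraints on the discounted amounts invested. The volatility matrix is absorbed into $C$. Condition (2.1) holds with $D=\mathcal E(-\int\lambda\,\mathrm dW)$, and $S$ is a $\mathrm Q$-Brownian motion.

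Suppose that the hypothesis of Lemma 3.2(b) holds with the same $k$ for all constrained wealth processes. Then Proposition 3.1 with $M=m$ gives, for $H\in\mathcal B_\infty$ and $0<s<1$,

$$\mathrm{err}_+(H)^2\le\|f-H\|^2+Ks\,\mathrm{err}_+(H)+K\eta^2s^{-1}e^{k\ell(s)}.\tag{5.2}$$

Define

$$s_k(\varepsilon)=\varepsilon^{2/3}\exp\Big(\frac{2k}{3\sqrt3}\sqrt{\log(1/\varepsilon)}\Big).$$

For $s=s_k(\varepsilon)$ and $\varepsilon\to0$, we have $\ell(s)=\frac2{\sqrt3}\sqrt{\log(1/\varepsilon)}+O(1)$, and hence

$$s^3e^{-k\ell(s)}\asymp\varepsilon^2.\tag{5.3}$$

As in the proof of Theorem 3.1(a), inserting this $s$ in (5.2) gives

$$w_\infty(\varepsilon)\le Ks_k(\varepsilon)\quad\text{for small }\varepsilon.\tag{5.4}$$

### 5.1. Bounded market price of risk

**Theorem 5.1.** *In every model (5.1) with bounded $\lambda$, and for every closed convex $C$ with $0\in C$ and $\{0\}\ne C\ne\mathbb R^d$,*

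$$\lim_{\varepsilon\to0}\frac{\log w_\infty(\varepsilon)}{\log\varepsilon}=\frac23.$$

*Proof.* The upper bound on $w_\infty$ is (5.4) with $N=-\int\lambda\,\mathrm dW$.

For the lower bound, define $t_1,t_2,f_0,A,p,F$ as for Theorem 4.1. Let $Y$ be the value at $T$ of $s+v^\top(S-S_{t_2})$, started at $t_2$ and stopped on reaching $\{0,1\}$. Under $\mathrm Q$, it is independent of $F$. Moreover, $\mathrm Q[Y=1]\ge c_0s$ with $c_0>0$ independent of $s\in(0,1)$. Indeed, by Doob's transform, $\mathrm Q[Y=1]/s$ is the probability that a three-dimensional Bessel process started at $s$ reaches 1 by time $|v|^2T/3$. This is at least the corresponding probability from 0.

Fix $\beta\in(0,1)$, and put $z=s^\beta$ and $q=c_1s^{1-\beta}$, where $c_1=c_0p/(4\|D_T\|^2)$. Since $D_T$ has moments of all orders, $\mathrm Q[zD_T>1]$ decays faster than every power of $s$. So for small $s$ and every $h$,

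$$\mathrm E[Y\min(Y,zD_T);F]\ge z\,\mathrm Q[F,\ Y=1,\ zD_T\le1]\ge\tfrac12c_0pzqs.$$

As $zq=c_1s$, (4.2) gives $\mathrm{err}_+(H_0)\ge s/K$ once $h$ is small enough.

Since $1/D_T$ also has all moments, Hölder's inequality gives $\mathrm P[F]\le Kq^{1-\beta}$. Hence $\mathrm{err}(H_0)^2\le Ks^{3-2\beta}$. Finally, $H_0\in\mathcal B_\infty$. Thus $w_\infty(\varepsilon)\ge\varepsilon^{2/(3-2\beta)}/K$ for small $\varepsilon$, and $\beta$ was arbitrary. □

### 5.2. The Black–Scholes model with cone constraints

For constant $\lambda$ and conic $C$, we can identify the correction to the power $2/3$.

**Theorem 5.2.** *Let $\lambda$ be constant and let $C\ne\mathbb R^d$ be a closed convex cone. Suppose that the projection $\theta$ of $\lambda$ on $C$ is nonzero, and put $k=|\theta|\sqrt T$. Then, as $\varepsilon\to0$ and $R\to\infty$,*

$$w_\infty(\varepsilon)\asymp s_k(\varepsilon),\qquad\log g_\infty(R)=-\frac{2}{k^2}(\log R)^2+O(\log R).$$

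*Proof.* The vector $b=\lambda-\theta$ satisfies $\delta(b|C)=0$ and $b^\top\theta=0$. Hence the density

$$\tilde D=\mathcal E(-\theta^\top W)_T=\exp(-\theta^\top S_T+k^2/2)$$

defines a measure $\tilde{\mathrm Q}$ as in Section 4, and $\theta^\top S/|\theta|$ is a $\tilde{\mathrm Q}$-Brownian motion. In particular, (5.2) and (5.4) hold with this $k$.

To bound $g_\infty$ from above, take $f$ for which the expression in Lemma 2.1 is positive. Then $0<\eta\le(x+m)^2/(2R)$. For large $R$, we may use $s=\eta e^{k\ell(\eta)/2}\in(\eta,1)$ in (5.2). This bounds the expression by

$$\eta\big(Ke^{k\ell(\eta)/2}-R\big).$$

Positivity forces $\ell(\eta)\ge(2/k)\log(R/K)$. Since $\eta=e^{-\ell(\eta)^2/2}$, the upper bound follows.

For the lower bounds, take $t_1=h$ and $A=\{\theta^\top S_h\le0\}$. For large $a$, put

$$f_0=4x\,\mathbb I_{A^c}\mathbb I_{\{\theta^\top(S_T-S_h)>0\}},\qquad Y=\mathbb I_{\{\theta^\top(S_T-S_{2h})>a|\theta|\sqrt{T-2h}\}}.$$

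Let $s=\tilde{\mathrm Q}[Y=1]$. This is the standard normal tail at $a$, so $\ell(s)=a+o(1)$. Each of the three digital payoffs here is replicated by nonnegative multiples of $\theta$, with bounded gains. So Proposition 4.1 applies, with $\delta(u|C)=0$ and $\tilde{\mathrm Q}[F]=q/2$.

Set $z=e^{ka-k^2/2}$. For fixed $a$ and $q$, we have $\tilde{\mathrm Q}[Y=1,\ 1/\tilde D<z/2]\to0$ as $h\to0$. The total variation distance between $\mathrm P$ and $\tilde{\mathrm Q}$ on $\mathcal F_{2h}$ also tends to 0. For small $h$, therefore,

$$\Sigma=\mathrm E_{\tilde{\mathrm Q}}[\min(1/\tilde D,z);\,F,\ Y=1]\ge zqs/5,\qquad\mathrm P[F]\le q.$$

First choose $q$ with $zq=se^{-k^2}/10$. Since $\|\tilde D\|^2=e^{k^2}$, (4.2) gives

$$\mathrm{err}_+(H_0)\ge s/K,\qquad\mathrm{err}(H_0)^2\le Ks^3e^{-k\ell(s)}.$$

Here $H_0\in\mathcal B_\infty$. By (5.3), taking for $s$ a small constant multiple of $s_k(\varepsilon)$ proves the lower bound on $w_\infty$.

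Next choose $q=e^{-ka}$. On $\{f_0>0\}$, we have $\theta^\top S_T>0$ and thus $zq\tilde D\le1$. So $H_1\in\mathcal B_\infty$, and (4.3) gives

$$g_\infty(R)\ge s\Big(\tfrac1{10}e^{-k^2/2}-\tfrac12s-Re^{-ka/2}\Big).$$

For $a=(2/k)\log(KR)$ with $K$ large, the bracket is bounded away from 0. Since $\log s=-a^2/2+O(\log a)$, the proof is complete. □

### 5.3. Related work

Bielecki, Jin, Pliska and Zhou [3] solve the Markowitz problem without bankruptcy in a complete Itô process model. Li and Xu [13] add cone constraints and reduce the problem to that of [3] when the coefficients are deterministic. For random coefficients and convex constraints, Heunis [10] and Zhu [17] obtain optimality conditions under a Slater condition, with multipliers in the dual of a space of bounded variables. Theorems 3.1 and 4.1 measure what is lost by staying in $L^2$, where the duality of [5] is formulated.

Related questions arise for utility maximisation. Larsen and Žitković [12] show that countably additive measures give the correct dual value under convex constraints. Kramkov and Weston [11] find a sharp Muckenhoupt condition for the existence of an optimal martingale measure. These results concern equality of values and attainment, whereas ours give rates. In convex analysis, estimates like Theorem 3.1(a) are known as linear or Hölder regularity of a pair of sets; see [2] and [4].

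Several ingredients of our proofs come from earlier work. The number $1/(1-\rho)=c+\sqrt{c^2-c}$ is the critical Muckenhoupt index of the reverse Hölder class on an interval; see Vasyunin [16] and Dindoš and Wall [8]. Sharp weak-type estimates for such classes are due to Reznikov [14]. Lemma 3.1 is a counterpart for continuous wealth processes in an arbitrary filtration. Its one-variable argument is in the spirit of D'Apuzzo and Sbordone [6], and the density in Example 4.1 is a probabilistic version of the extremal power weight. Stopping a continuous wealth process to control its sign is a familiar device in quadratic hedging [7], and the digital payoff $Y$ in Theorem 5.2 is the Neyman–Pearson choice from quantile hedging [9]. What we add is the use of these tools to compare the two hedging problems, the three-stage claims of Section 4, and the resulting sharp exponents.
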